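\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\loss}{loss}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\title{Polynomial-time tomography of superpositions\\ of LDPC stabilizer states}
\author{Claude}
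\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is open whether an $n$-qubit state $\ket{\psi}=\sum_{i=1}^k c_i\ket{\phi_i}$ of stabilizer rank $k$ can be learned to infidelity $\varepsilon$ in $\poly(n,k,1/\varepsilon)$ time. We give such a protocol when each $\ket{\phi_i}$ has low-density parity-check (LDPC) stabilizer generators, meaning that they have constant weight and that each qubit lies in constantly many of them. This covers superpositions of polynomially many bounded-degree graph states, or of outputs of constant-depth Clifford circuits of any connectivity. The components are unknown, need not share a geometry, and may have arbitrarily large coefficients that nearly cancel. Protocols based on the known bounds on stabilizer extent handle only $k$ up to roughly $\log^2 n$ in polynomial time. We do not go through the extent. We show instead that certain filtered versions of $\ket{\psi}$ are sparse, learn them, and output a circuit that inverts the filter. The same argument shows that these states have stabilizer fidelity at least $1/\poly(k)$, independently of $n$.
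\end{abstract}

\section{Introduction}\label{sec:intro}

An $n$-qubit state has stabilizer rank at most $k$ if it can be written as
\[
\ket{\psi}=\sum_{i=1}^k c_i\ket{\phi_i},\qquad c_i\in\mathbb{C},\quad \ket{\phi_i}\in\Stab,
\]
with $\Stab$ the set of stabilizer states. Such decompositions underlie classical simulators of quantum circuits~\cite{BSS16,BBC19}, and one would like to learn the states that admit them. The case $k=1$ takes polynomial time~\cite{Mon17}. For larger $k$, the known route goes through the stabilizer extent $\xi(\psi)$, the least value of $\sum_i|c_i|$ over decompositions of any length. States of extent $\xi$ can be learned in $\poly(n,\xi,1/\varepsilon)$ time~\cite{AD26,ADGG26}. Kalra and Sinha~\cite{KS26} bounded the extent of a rank-$k$ state by $k^{O(k)}$, Dutt~\cite{Dut26} by $2^{O(k)}$, and Sinha and Lovitz~\cite{SL26} by $2^{O(\sqrt{k\log k})}$. The last bound gives polynomial-time tomography for $k=O(\log^2n/\log\log n)$. Dutt asked whether $\poly(n,k,1/\varepsilon)$ time is possible.

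We answer this question when the components have sparse stabilizer generators. Call a stabilizer code \emph{$w$-LDPC} if its stabilizer group is generated by Paulis, called \emph{checks}, such that every check acts on at most $w$ qubits and every qubit is acted on by at most $w$ checks. The checks need not be independent or geometrically local. Define the \emph{$w$-LDPC stabilizer rank}
\[
\chi_w(\psi):=\min\Big\{\sum_{j=1}^r\dim C_j:\ \ket{\psi}\in C_1+\cdots+C_r,\ \text{each $C_j$ a $w$-LDPC stabilizer code}\Big\}.
\]
One-dimensional codes are stabilizer states. Thus $\chi_w(\psi)\le k$ for a superposition of $k$ graph states on arbitrary graphs of degree less than $w$, or of $k$ states prepared by arbitrary Clifford circuits of depth at most $\log_2 w$. Codes of dimension two and four bring in GHZ states and toric code states.

\begin{theorem}\label{thm:tomo}
Let $k,w\in\mathbb{N}$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm that takes these parameters and copies of an unknown $n$-qubit state $\ket{\psi}$ with $\chi_w(\psi)\le k$, uses
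\[
T=\poly(n,\log(1/\delta))\cdot(2k/\varepsilon)^{2^{O(w)}}
\]
time and copies, and outputs a quantum circuit of size at most $T$. With probability at least $1-\delta$, the circuit prepares a state $\ket{\phi}$ with $|\ip{\psi}{\phi}|^2\ge1-\varepsilon$ whenever its ancillas are measured to be zero, and this outcome has probability at least $1/T$.
\end{theorem}

For constant $w$ this is $\poly(n,k,1/\varepsilon)$ time, so $k$ can be any polynomial in $n$. For $w=O(\log\log k)$ the time is quasi-polynomial. The proof rests on a sparsity property of these states (Lemma~\ref{lem:sparse}). That property also gives a polynomial bound on the stabilizer fidelity $\mathcal{F}(\psi):=\max_{s\in\Stab}|\ip{s}{\psi}|^2$, to be compared with the bound $2^{-O(\sqrt{k\log k})}$ for unrestricted components~\cite{SL26}.

\begin{theorem}\label{thm:fidelity}
Every state with $\chi_w(\psi)\le k$, on any number of qubits, satisfies $\mathcal{F}(\psi)\ge(2k)^{-2^{O(w)}}$.
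\end{theorem}

The difficulty of the general problem is cancellation among the components, and sparse generators do not remove it. For example, let $x_j=1^j0^{n-j}$ and $y_j=1^j010^{n-j-2}$, and let $\ket{t_j}=\ket{1^j}\ket{+}\ket{-}\ket{0^{n-j-2}}$. Then $\ket{x_{j+2}}=\ket{x_{j+1}}+\ket{x_j}-\ket{y_j}-2\ket{t_j}$. The unique expansion of $\ket{x_n}$ in the $2n$ product states $\ket{x_0},\ket{x_1},\ket{y_j},\ket{t_j}$ therefore has Fibonacci numbers among its coefficients. Other standard protocols do not apply either. The components can have volume-law entanglement, which rules out matrix product state tomography~\cite{CPF10}. They need not share any stabilizers, as required in~\cite{GIKL23}. Their superposition is in general not prepared by a shallow circuit, as required in~\cite{LL25}.

Our proof never uses the size of the coefficients. It starts from the observation that, in any product basis, the support of $\ket{\psi}$ lies inside the union of the supports of its components. Averaging the projector onto the support of a stabilizer state $u$ over random product bases gives a \emph{filter} $F_u$. We show that $F_u\ket{\psi}$ is approximately sparse in the stabilizer basis of $u$ whenever $u$ is close to being LDPC, so it can be learned. We then find a polynomial number of such filters whose average can be stably inverted on $\ket{\psi}$. The sparsity proof is modelled on random restriction proofs of Fourier concentration~\cite{LMN93,Man95}. The search for filters starts from the greedy decomposition method of Arunachalam and Dutt~\cite{AD26}, run with the stabilizer learner of~\cite{ADGG26}.

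\section{Proof of main result}\label{sec:proof}

\subsection{Preliminaries}

\paragraph{Notation.}
We use $\norm{\cdot}$ for the Euclidean norm of vectors and for the operator norm, and $|\sigma|$ for Hamming weight. Paulis modulo phase form the vector space $\F_2^{2n}$. For a stabilizer state $u$, let $L_u\subseteq\F_2^{2n}$ be its stabilizer group with signs dropped. Its \emph{stabilizer basis} $\cB_u$ is the orthonormal basis of joint eigenvectors of $L_u$. Two joint eigenvectors \emph{agree} on a set of Paulis if they have the same eigenvalue for each of them. The following is standard; see~\cite{AG04}.

\begin{fact}\label{fact:overlap}
Let $u,\phi\in\Stab$ and $g=n-\dim(L_u\cap L_\phi)$. Exactly $2^g$ states of $\cB_\phi$ agree with $u$ on $L_u\cap L_\phi$. Each has squared overlap $2^{-g}$ with $u$, and the other states of $\cB_\phi$ are orthogonal to $u$.
\end{fact}

For the rest of this section, fix $w$ and a unit vector $\psi=\sum_{j=1}^r\psi_j$, where $\psi_j\in C_j$, each $C_j$ is $w$-LDPC, and $\sum_j\dim C_j\le k$. We assume nothing about the norms $\norm{\psi_j}$.

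\paragraph{Filters.}
A string $b\in\{X,Y,Z\}^n$ specifies a product basis. Let $L_b$ be the group of Paulis that are diagonal in it. Throughout, $b$ is uniformly random, so a Pauli of weight at most $w$ lies in $L_b$ with probability at least $3^{-w}$.

For $u\in\Stab$, let $\supp_b(u)$ be the set of vectors of this basis that are not orthogonal to $u$, and let $\Pi_u^b$ project onto their span. By Fact~\ref{fact:overlap}, this span is the joint eigenspace of $L_u\cap L_b$ containing $u$. So if $s\in\cB_u$ agrees with $u$ on $L_u\cap L_b$, then $\Pi_u^b\ket{s}=\ket{s}$ and $\supp_b(s)=\supp_b(u)$. Otherwise $\Pi_u^b\ket{s}=0$. The filter of $u$ is
\begin{equation}\label{eq:filter}
F_u:=\Exp_b\Pi_u^b=\sum_{s\in\cB_u}p_u(s)\ket{s}\!\bra{s},\qquad p_u(s):=\Pr_b[\,s\text{ agrees with }u\text{ on }L_u\cap L_b\,].
\end{equation}

Let $x$ be the outcome of measuring $\psi$ in the basis $b$. For sets $\cU,H$ of stabilizer states, define
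\[
\miss(\cU):=\Pr_{b,x}\Big[x\notin\bigcup_{u\in\cU}\supp_b(u)\Big],\qquad
\loss(u,H):=\sum_{s\in\cB_u\setminus H}p_u(s)\,|\ip{s}{\psi}|^2 .
\]

\begin{fact}\label{fact:transfer}
For all $\cU,H\subseteq\Stab$, we have $\miss(H)\le\miss(\cU)+\sum_{u\in\cU}\loss(u,H)$.
\end{fact}
\begin{proof}
Fix $b$ and $u\in\cU$, and consider the event that $x$ lies in $\supp_b(u)$ but in no $\supp_b(s)$ with $s\in H$. If some $s\in\cB_u\cap H$ agrees with $u$ on $L_u\cap L_b$, the event is impossible. Otherwise its probability is at most
\[
\bra{\psi}\Pi_u^b\ket{\psi}=\sum_{s\in\cB_u\setminus H}\bra{s}\Pi_u^b\ket{s}\,|\ip{s}{\psi}|^2 .
\]
The right-hand side is thus an upper bound in both cases. Average it over $b$ and sum over $u$.
\end{proof}

\paragraph{Tame bases.}
We call $\cB_u$ \emph{$K$-tame} if some $w$-LDPC code has an unsigned stabilizer group $S$ with $2^{\,n-\dim(S\cap L_u)}\le K$. Extending the stabilizer group of each $C_j$ to a maximal commuting group gives a stabilizer basis of $C_j$. Let $\cT$ be the union of these bases. Since $\psi$ lies in the span of $\cT$,
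\begin{equation}\label{eq:terms}
|\cT|\le k,\qquad \miss(\cT)=0,\qquad \cB_u\text{ is $k$-tame for all }u\in\cT .
\end{equation}

Our protocol calls the following self-correction algorithm for stabilizer states.

\begin{theorem}[\cite{ADGG26}]\label{thm:weak}
There are a constant $C\ge1$ and an algorithm with the following guarantee. Given $\tau\in(0,1/2]$, $\delta\in(0,1)$ and copies of a pure $n$-qubit state $\ket{\omega}$ with $\mathcal{F}(\omega)\ge\tau$, with probability at least $1-\delta$ it outputs $\phi\in\Stab$ with $|\ip{\phi}{\omega}|^2\ge\tau^{C}$. It uses $\poly(n,1/\tau,\log(1/\delta))$ time and copies.
\end{theorem}

\subsection{Sparsity of filtered states}

We now show that light basis states contribute almost nothing to a filtered state, although there may be exponentially many of them.

\begin{lemma}\label{lem:sparse}
There is an exponent $c=c(w)$ with $1\le c\le 2^{O(w)}$ for which the following holds. For $K\ge1$ and $\eta\in(0,1)$, put
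\[
\mu(K,\eta):=\Big(\frac{\eta}{2kK}\Big)^{c}.
\]
If $\cB_u$ is $K$-tame and $H$ contains every $s\in\cB_u$ with $|\ip{s}{\psi}|^2\ge\mu(K,\eta)$, then $\loss(u,H)\le\eta$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_q$ be the checks of a code witnessing tameness, and let $S$ be its unsigned stabilizer group. We call these the \emph{reference checks}. For a syndrome $\sigma\in\F_2^q$, let
\[
P_\sigma=\prod_{i=1}^q\frac{\id+(-1)^{\sigma_i}g_i}{2}.
\]
A Hamming ball of radius $t$ can contain $\binom{q}{t}$ syndromes or more. The main step is that $\psi$ uses only a number of them that does not depend on $q$.

\begin{claim}\label{claim:ball}
For every $\sigma_0\in\F_2^q$, integer $t\ge0$ and $\theta\in(0,1)$, there is a set $Z\subseteq\F_2^q$ of size at most $(2^{t+1}k/\theta)^{2^{O(w)}}$ such that
\[
\sum_{\sigma\notin Z:\ |\sigma+\sigma_0|\le t}\norm{P_\sigma\psi}^2\le\theta .
\]
\end{claim}

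\begin{proof}
Changing the signs of reference checks, we may assume $\sigma_0=0$. Set
\[
d=\big\lceil 8\cdot3^w\ln(2^{t+1}w^2k/\theta)\big\rceil,\qquad \Delta=8w^7d .
\]
A reference check is \emph{exposed} by $C_j$ if it anticommutes with some check of $C_j$. Call $C_j$ \emph{near} if it exposes fewer than $\Delta$ reference checks, and \emph{far} otherwise.

\emph{Near codes have few syndromes.} The reference checks not exposed by $C_j$ preserve $C_j$ and commute with one another. They therefore take at most $\dim C_j$ joint values on $C_j$. Let $Y$ be the set of $\sigma$ such that $P_\sigma C_j\ne0$ for some near $C_j$. Allowing all values for the exposed checks gives $|Y|\le2^\Delta k$.

\emph{Far codes have many separated conflicts.} Let $C_j$ be far. For each exposed reference check $g$, choose a check $h$ of $C_j$ that anticommutes with it, and a qubit on which both act. Call this qubit the anchor of the pair. A qubit is the anchor of at most $w$ pairs.

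Join two qubits by an edge if they lie in a common reference check or a common check of $C_j$. This graph has degree less than $2w^2$, so a ball of radius three has at most $8w^6$ qubits. We can thus greedily select $d$ pairs $(g_{j,1},h_{j,1}),\dots,(g_{j,d},h_{j,d})$ whose anchors are at mutual distance at least four. Each pair is supported within distance one of its anchor. Hence distinct pairs have disjoint supports, and no reference check meets the supports of two of them.

\emph{Splitting the reference checks.} Give each reference check an independent uniform colour $\kappa\in\{1,\dots,2w^2\}$, and independently choose a product basis $b$. Call the $i$-th pair of a far code $C_j$ \emph{$\kappa$-active} if $h_{j,i}\in L_b$ and the support of $h_{j,i}$ meets no reference check of colour $\kappa$. That support meets at most $w^2$ reference checks, so the pair is $\kappa$-active with probability at least $3^{-w}/2$. For fixed $j$ and $\kappa$, these $d$ events are independent because the pairs are separated. If $a_{j,\kappa}$ is the number of $\kappa$-active pairs of $C_j$, then $\Exp\,(3/4)^{a_{j,\kappa}}\le(1-3^{-w}/8)^d$. We may therefore fix the colouring and $b$ so that
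\begin{equation}\label{eq:active}
\sum_{\kappa}\ \sum_{j\text{ far}}(3/4)^{a_{j,\kappa}}\le 2w^2k\,e^{-d/(8\cdot 3^w)}\le 2^{-t}\theta .
\end{equation}

Write $\sigma|_\kappa$ for the restriction of $\sigma$ to the checks of colour $\kappa$, and $Y|_\kappa=\{\sigma|_\kappa:\sigma\in Y\}$. Define
\[
Z=\{\sigma:\ \sigma|_\kappa\in Y|_\kappa\text{ for every }\kappa\}.
\]
Then $|Z|\le(2^\Delta k)^{2w^2}$, which is within the claimed bound. Let
\[
B=\sum_{|\sigma|\le t}P_\sigma,\qquad R_\kappa=\sum_{\sigma:\ \sigma|_\kappa\notin Y|_\kappa}P_\sigma .
\]
The sum in the claim is at most $\sum_\kappa\norm{BR_\kappa\psi}^2$.

\emph{Bounding one colour.} By the definition of $Y$, we have $R_\kappa\psi_j=0$ for every near $C_j$. For far $C_j$, let
\[
Q_{j,\kappa}=\prod_{i\ \kappa\text{-active}}\frac{\id+h_{j,i}}{2}.
\]
This projector fixes $\psi_j$. It also commutes with $R_\kappa$, which is a function of the checks of colour $\kappa$ alone. So it fixes $R_\kappa\psi_j$.

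Let $Q_\kappa$ project onto the sum of the ranges of the $Q_{j,\kappa}$ over all far $j$. Then $Q_\kappa R_\kappa\psi=R_\kappa\psi$, whatever cancellations occur among the $\psi_j$. The projectors $Q_{j,\kappa}$ are all diagonal in the basis $b$, so $Q_\kappa\preceq\sum_{j\text{ far}}Q_{j,\kappa}$. Since $\norm{R_\kappa\psi}\le1$,
\begin{equation}\label{eq:onecolour}
\norm{BR_\kappa\psi}^2\le\norm{BQ_\kappa B}\le\sum_{j\text{ far}}\norm{BQ_{j,\kappa}B}=\sum_{j\text{ far}}\norm{Q_{j,\kappa}BQ_{j,\kappa}} .
\end{equation}

The operator $(3\id+g)/4$ has eigenvalue $1$ where the check $g$ is satisfied and $1/2$ where it is violated. Comparing eigenvalues on each syndrome gives
\[
B\preceq2^t\prod_{i\ \kappa\text{-active}}\frac{3\id+g_{j,i}}{4}.
\]
Expand this product. Every nonempty product of the $g_{j,i}$ anticommutes with one of the active $h_{j,i}$, so it vanishes between two copies of $Q_{j,\kappa}$. Thus $\norm{Q_{j,\kappa}BQ_{j,\kappa}}\le2^t(3/4)^{a_{j,\kappa}}$. Summing Eq.~\eqref{eq:onecolour} over $\kappa$ and using Eq.~\eqref{eq:active} proves the claim.
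\end{proof}

It remains to pass from syndromes to the basis $\cB_u$. Let $W=S\cap L_u$. By tameness, $|S/W|\le K$ and each joint eigenspace of $W$ has dimension at most $K$. From now on we consider only syndromes with $P_\sigma\ne0$. Each of them assigns an eigenvalue to every Pauli in $S$, and any two differ by a linear functional $S\to\F_2$ evaluated on the checks. Let $\Sigma$ be the set of syndromes that agree with $u$ on $W$, so that $|\Sigma|\le K$. Put
\[
t=\lceil w^23^w\ln(3K/\eta)\rceil .
\]

Suppose $s\in\cB_u$ has $p_u(s)\ge\eta/3$, and let $\sigma$ be any syndrome that agrees with $s$ on $W$. We show that $\sigma$ is within distance $t$ of $\Sigma$. With probability at least $\eta/3$ over $b$, the syndrome $\sigma$ agrees with $u$ on $W\cap L_b$, which is the intersection of the subspaces $W$ and $S\cap L_b$. Linear functionals on two subspaces that coincide on their intersection have a common extension. So for each such $b$, some $\sigma_0\in\Sigma$ agrees with $\sigma$ on $S\cap L_b$. It follows that one fixed $\sigma_0\in\Sigma$ does so with probability at least $\eta/(3K)$.

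Among the checks on which $\sigma$ and $\sigma_0$ differ, we can greedily choose at least $|\sigma+\sigma_0|/w^2$ with disjoint supports. Agreement on $S\cap L_b$ requires that none of them lie in $L_b$. Hence
\[
\frac{\eta}{3K}\le(1-3^{-w})^{|\sigma+\sigma_0|/w^2},
\]
which gives $|\sigma+\sigma_0|\le t$.

Apply Claim~\ref{claim:ball} to each $\sigma_0\in\Sigma$ with $\theta=\eta/(3K)$. Let $Z^*$ consist of the states in $\cB_u$ that agree on $W$ with a syndrome in one of the resulting sets. Then
\[
|Z^*|\le K^2\,(2^{t+1}k/\theta)^{2^{O(w)}}\le(2kK/\eta)^{2^{O(w)}}.
\]
Choose $c$ so that $\mu(K,\eta)\,|Z^*|\le\eta/3$. We split the sum defining $\loss(u,H)$ into three parts.
\begin{enumerate}[$(i)$]
\item States with $p_u(s)<\eta/3$ contribute at most $\eta/3$.
\item States in $Z^*\setminus H$ contribute at most $\mu(K,\eta)\,|Z^*|\le\eta/3$.
\item Every remaining state lies in the sum of the ranges of those $P_\sigma$ for which $\sigma$ is within distance $t$ of $\Sigma$ and outside all the sets given by the claim. Being orthonormal, these states contribute at most $|\Sigma|\,\theta\le\eta/3$.
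\end{enumerate}
Adding the three parts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fidelity}]
Suppose $\mathcal{F}(\psi)<\mu(k,1/(2k))=(4k^3)^{-c}$. Then Lemma~\ref{lem:sparse} applies to every $u\in\cT$ with $H=\emptyset$. Fact~\ref{fact:transfer} and Eq.~\eqref{eq:terms} give $1=\miss(\emptyset)\le k\cdot\frac1{2k}$, a contradiction.
\end{proof}

\subsection{Tomography protocol}

The protocol does not try to recover the codes $C_j$. It first finds a short list of stabilizer states that accounts for every large stabilizer overlap of $\psi$, by greedily removing components as in~\cite{AD26}.

\begin{lemma}\label{lem:list}
Let $\mu_0\in(0,1)$, $m=\lceil(4/\mu_0)^{C+1}\rceil$ and $\beta=\mu_0/(4m)$. With $\poly(n,1/\mu_0,\log(1/\delta))$ time and copies, one can find $\phi_1,\dots,\phi_m\in\Stab$ such that the following holds with probability at least $1-\delta$. Every $u\in\Stab$ with $|\ip{u}{\psi}|^2\ge\mu_0$ satisfies $|\ip{u}{\phi_a}|^2\ge\beta$ for some $a$.
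\end{lemma}
\begin{proof}
Let $r_0=\psi$ and $r_a=(\id-\ket{\phi_a}\!\bra{\phi_a})r_{a-1}$. Measuring these projectors in order on a copy of $\psi$ produces $r_a/\norm{r_a}$ with probability $\norm{r_a}^2$. We obtain $\phi_{a+1}$ by running Theorem~\ref{thm:weak} on this state with $\tau=\mu_0/4$ and failure probability $\delta/(2m)$. We allow enough attempts to supply its copies, except with probability $\delta/(2m)$, whenever $\norm{r_a}^2\ge\tau$. If the copies run out or no state is returned in time, we set $\phi_{a+1}=\ket{0^n}$.

As long as some stabilizer state has squared overlap greater than $\tau$ with $r_a$, the next round decreases $\norm{r_a}^2$ by at least $\tau^{C+1}$. So for some $a\le m$, all stabilizer overlaps of $r_a$ are at most $\sqrt{\mu_0}/2$. Write $\psi-r_a=\sum_{i\le a}\lambda_i\phi_i$ with $\lambda_i=\ip{\phi_i}{r_{i-1}}$. Then $\sum_i|\lambda_i|^2=1-\norm{r_a}^2\le1$. For $u$ as in the statement,
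\[
\sqrt{\mu_0}/2\le|\ip{u}{\psi-r_a}|\le\sqrt m\,\max_i|\ip{u}{\phi_i}| .\qedhere
\]
\end{proof}

We may assume $\varepsilon\le1/4$. Let $\gamma=\sqrt\varepsilon/4$ and $\mu_0=\mu(k,\gamma^2/(2k))$, take $m$ and $\beta$ from Lemma~\ref{lem:list}, and set
\[
K=\frac k\beta,\qquad
\mu_1=\mu\Big(K,\frac{\gamma^2\beta\mu_0}{2k}\Big),\qquad
J=\Big\lceil\frac{2m}{\mu_1\gamma^2}\Big\rceil,\qquad
\zeta=\frac\gamma J,\qquad
\mu_2=\mu\Big(K,\frac{\zeta^2}4\Big).
\]
All of these parameters and their inverses are at most $(2k/\varepsilon)^{O(c^3)}=(2k/\varepsilon)^{2^{O(w)}}$, and $\mu_2\le\mu_1$. The protocol has five steps.

\begin{enumerate}
\item Find $\phi_1,\dots,\phi_m$ using Lemma~\ref{lem:list}, and write $\cB_a=\cB_{\phi_a}$.

\item For each $a$, measure enough copies of $\psi$ in $\cB_a$ that all empirical frequencies are within $\mu_2/4$ of the true probabilities. Let $U_a$ and $H_a$ be the sets of outcomes with frequency at least $\mu_1/2$ and $\mu_2/2$, respectively.

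\item For each $a$ and $u\in U_a$, estimate $\loss(u,H_a)$ to within $\zeta^2/4$. Keep $u$ if the estimate is at most $\zeta^2/2$. Let $\cU$ be the set of states kept, and for each $u\in\cU$ let $a(u)$ be an index for which it was kept.

\item For each $a$ and $s\in H_a$, estimate $\ip{s}{\psi}$ to within $\zeta\sqrt{\mu_2/2}$, using one common choice of global phase for $\psi$. Call the estimate $\alpha_s$, and let $\widehat\psi_a=\sum_{s\in H_a}\alpha_s\ket{s}$.

\item Output a circuit that prepares $z/\norm{z}$, where
\begin{equation}\label{eq:output}
A=\frac1{|\cU|}\sum_{u\in\cU}F_u,\qquad
v=\frac1{|\cU|}\sum_{u\in\cU}F_u\widehat\psi_{a(u)},\qquad
z=\sum_{i=0}^{J-1}(\id-A)^i\,v .
\end{equation}
\end{enumerate}

Step 3 is needed because some of the bases $\cB_a$ may not be tame. Step 5 is Richardson iteration for the equation $A\psi\approx v$.

We first prove correctness, assuming that Step 1 succeeds and that all estimates have the stated accuracy. Then $U_a$ contains every state of $\cB_a$ with probability at least $\mu_1$, and $H_a$ contains every state with probability at least $\mu_2$. Also $|\cU|\le2m/\mu_1$ and $|H_a|\le2/\mu_2$.

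\begin{claim}\label{claim:cover}
We have $\miss(\cU)\le\gamma^2$. In particular, $\cU$ is nonempty.
\end{claim}
\begin{proof}
Let $\cU_0$ consist of the states $s\in\bigcup_{u\in\cT}\cB_u$ with $|\ip{s}{\psi}|^2\ge\mu_0$, so that $|\cU_0|\le k/\mu_0$. By Eq.~\eqref{eq:terms}, Fact~\ref{fact:transfer} and Lemma~\ref{lem:sparse}, we have $\miss(\cU_0)\le\gamma^2/2$.

Each $s\in\cU_0$ has squared overlap at least $\beta$ with some $\phi_a$. By Fact~\ref{fact:overlap}, $L_s\cap L_{\phi_a}$ has index at most $1/\beta$ in $L_s$, and $s$ is a linear combination of at most $1/\beta$ states of $\cB_a$. Since $\cB_s$ is $k$-tame, the index bound shows that $\cB_a$ is $K$-tame. Let $\cU_1$ collect these basis states over all $s\in\cU_0$. Then $|\cU_1|\le k/(\beta\mu_0)$. In any basis, the support of a linear combination lies in the union of the supports of its terms. Hence $\miss(\cU_1)\le\miss(\cU_0)$.

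Now let $\cB_a$ be $K$-tame. Lemma~\ref{lem:sparse} gives $\loss(u,H_a)\le\zeta^2/4$ for every $u\in U_a$, so Step 3 keeps all of $U_a$. Thus $\cU$ contains every state of $\cB_a$ with probability at least $\mu_1$. Applying Lemma~\ref{lem:sparse} once more gives $\loss(u,\cU)\le\gamma^2\beta\mu_0/(2k)$ for all $u\in\cU_1$. By Fact~\ref{fact:transfer}, $\miss(\cU)\le\gamma^2/2+\gamma^2/2$.
\end{proof}

\begin{claim}\label{claim:invert}
We have $\norm{\psi-z}\le\sqrt\varepsilon$.
\end{claim}
\begin{proof}
Let $M^b$ project onto the span of $\bigcup_{u\in\cU}\supp_b(u)$, and let $M=\Exp_bM^b$. By convexity and Claim~\ref{claim:cover},
\[
\norm{\psi-M\psi}^2\le\Exp_b\norm{(\id-M^b)\psi}^2=\miss(\cU)\le\gamma^2 .
\]
For each $b$ the projectors $\Pi_u^b$ commute, so $M^b\preceq\sum_{u\in\cU}\Pi_u^b$. Averaging gives $M^2\preceq M\preceq|\cU|\,A$. Since $0\preceq A\preceq\id$,
\[
\norm{(\id-A)^JM}^2\le|\cU|\,\norm{(\id-A)^JA(\id-A)^J}\le|\cU|\max_{0\le y\le1}y(1-y)^{2J}\le\frac{|\cU|}{2J}\le\gamma^2 .
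\]
Together, these bounds give $\norm{(\id-A)^J\psi}\le2\gamma$.

Next, let $u\in\cU$ and $a=a(u)$, and let $\psi'$ be the projection of $\psi$ onto the span of $H_a$. By Eq.~\eqref{eq:filter} and the test in Step 3,
\[
\norm{F_u(\psi-\psi')}^2=\sum_{s\in\cB_a\setminus H_a}p_u(s)^2|\ip{s}{\psi}|^2\le\loss(u,H_a)\le\zeta^2 .
\]
Step 4 gives $\norm{\psi'-\widehat\psi_a}\le\zeta$. Therefore $\norm{A\psi-v}\le2\zeta$. Finally,
\[
\psi-z=(\id-A)^J\psi+\sum_{i=0}^{J-1}(\id-A)^i(A\psi-v),
\]
and so $\norm{\psi-z}\le2\gamma+2J\zeta=4\gamma=\sqrt\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tomo}]
By Claim~\ref{claim:invert}, $\psi$ is within distance $\sqrt\varepsilon$ of the line through $z$. So $\ket\phi=z/\norm{z}$ has fidelity at least $1-\varepsilon$ with $\psi$, and $\norm{z}\ge1/2$. It remains to implement the protocol. We allot failure probability $\delta/4$ to each of the first four steps, and Step 1 is covered by Lemma~\ref{lem:list}.

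In Step 2, each measurement is a Clifford circuit followed by a computational basis measurement. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\mu_2^{-2}\log(2m/\delta))$ samples per basis make all frequencies accurate at once.

In Step 3, measure $\psi$ in $\cB_a$ to get $s$, and draw $b$ at random. Then $\loss(u,H_a)$ is the probability that $s\notin H_a$ and that $s$ agrees with $u$ on $L_u\cap L_b$. This event is decided by Gaussian elimination, so its probability can be estimated by sampling.

In Step 4, fix a Clifford circuit $V_s$ for each state $s$ involved, and fix the phase of $s$ by $\ket{s}=V_s\ket{0^n}$. Choose any $s_*\in\bigcup_aH_a$. It satisfies $|\ip{s_*}{\psi}|^2\ge\mu_2/4$, and we take the global phase of $\psi$ that makes $\ip{s_*}{\psi}$ positive. With $R=2\ket{0^n}\!\bra{0^n}-\id$, we have
\[
\ket{s_*}\!\bra{s}=\tfrac12\big(V_{s_*}V_s^\dagger+V_{s_*}RV_s^\dagger\big).
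\]
Hadamard tests on these two unitaries estimate $\ip{\psi}{s_*}\ip{s}{\psi}$. Dividing by the square root of the estimate for $s=s_*$ gives $\alpha_s$. Accuracy polynomial in $\zeta$ and $\mu_2$ suffices in each test.

In Step 5, the projector $\Pi_u^b$ can be measured coherently, controlled on $u$ and $b$, by a polynomial-size circuit. The circuit rotates to the basis $b$, reversibly tests the linear equations that define $\supp_b(u)$, and rotates back. Both $F_u$ and $\id-A$ are uniform averages of such projectors or their complements. Each can therefore be applied with no rescaling: prepare the uniform superposition over the controls, measure the projector, undo the preparation, and postselect.

By Eq.~\eqref{eq:output}, $z$ is a linear combination of the vectors $(\id-A)^iF_uV_s\ket{0^n}$. There are at most $2J|\cU|/\mu_2$ terms. Since $\norm{\widehat\psi_a}\le2$, their coefficients have absolute sum at most $\Lambda=2J\sqrt{2/\mu_2}$. The linear combination of unitaries method~\cite{CW12} then prepares $z/\norm{z}$ when all ancillas read zero, which happens with probability at least $\norm{z}^2/\Lambda^2\ge1/(4\Lambda^2)$.

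Every cost above is polynomial in $n$, $\log(1/\delta)$ and $(2k/\varepsilon)^{2^{O(w)}}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that superpositions of polynomially many LDPC stabilizer states can be learned in polynomial time, with no condition on their coefficients. Stabilizer fidelity is invariant under Clifford unitaries, so Theorem~\ref{thm:fidelity} also gives lower bounds that hold in every Clifford frame.

\begin{corollary}
Fix $w$. If an $n$-qubit state satisfies $\mathcal{F}(\psi)\le2^{-\Omega(n)}$, then $\chi_w(V\psi)\ge2^{\Omega(n)}$ for every Clifford unitary $V$.
\end{corollary}

Exponential lower bounds on unrestricted stabilizer rank were recently proved for tensor products of magic states~\cite{LZ26,LR26}. The corollary restricts the components, but it applies to every state of exponentially small stabilizer fidelity.

Two questions of~\cite{Dut26} are not settled here. The first is tomography in $\poly(n,k,1/\varepsilon)$ time for arbitrary stabilizer components. For constant $\varepsilon$, Theorem~\ref{thm:tomo} improves on the running time in~\cite{SL26} as long as $w$ is at most a small constant times $\log k$. The factor $3^w$ in our exponent comes from the probability that a check is diagonal in a random product basis, so generators of larger weight seem to need a different idea.

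The second is whether $\xi(\psi)\le\poly(k)$. We do not prove this even for LDPC components. For constant $w$, the vector $v$ in Eq.~\eqref{eq:output} has polynomial extent, but we have no polynomial bound on the extent after the inversion. This is why our protocol outputs a circuit and not a stabilizer decomposition. It also suggests that the first question could be approached without the second: it would be enough to find efficiently implementable filters that make the state sparse and can be stably inverted on it.

\end{document}
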